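# Optimal label differential privacy without a trusted curator

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the excess risk of label differentially private classification when there is no trusted curator, a constant fraction of the users may collude with the learner, and each user reports once. For $n$ users and hypothesis classes of dimension $d$, the minimax excess risk is

$$\sqrt{\frac dn}+\sqrt d\,\min\left\{\frac{1}{\epsilon\, n^{1/2+1/(2d)}},\ (\epsilon n)^{-2/(d+1)}\right\},$$

capped at one. A peer-to-peer mechanism based on overlapping clusters attains this rate with no assumption on the labels within a cluster. The lower bound holds already for linear classifiers. It covers shuffling, secure aggregation, arbitrary correlated randomness and adaptively chosen batches of users. Thus privacy is free precisely when $\epsilon\gtrsim n^{-1/(2d)}$, and once $d\ge\log n$ none of these tools beats randomized response by more than logarithmic factors. The main step shows that, on weakly biased labels, a collusion-resistant mechanism distinguishes no pair of distributions better than one fixed Gaussian mechanism does. This also characterizes the optimal risk for each individual class, set of features and clustering assumption.

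## 1 Introduction

In many learning problems the features of the training examples are already known to the learner, and only the labels are sensitive. *Label differential privacy* [9] formalizes this situation. A trusted curator can run the exponential mechanism over the labelings that the hypothesis class induces on the sample [4], which gives excess risk $\tilde O(\sqrt{d/n}+d/(\epsilon n))$. Users who trust nobody can apply randomized response, which gives $\tilde O(\epsilon^{-1}\sqrt{d/n})$ for binary labels. Distrust therefore seems to multiply the sample size by $1/\epsilon^2$.

Esfandiari, Mirrokni, Syed and Vassilvitskii [17] proposed a way around this cost. Because the features are public, users can be clustered and can hide among their peers. Their peer-to-peer mechanism needs no curator, but its excess risk contains an additive term $\phi$ that measures how much the label distribution varies inside clusters. The term does not vanish with $n$, and the privacy guarantee against peers is much weaker than the one against the learner. They also suggested shuffling within clusters.

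This leaves a basic question open. How much can users gain by cooperating, when nothing is assumed about their labels? We answer it for all $n$, $d$ and $\epsilon<1$. Write

$$\Delta=\min\left\{\frac{1}{\epsilon\, n^{1/2+1/(2d)}},\ (\epsilon n)^{-2/(d+1)}\right\},\qquad \Phi=\min\left\{1,\ \sqrt{\frac dn}+\sqrt d\,\Delta\right\}.$$

| Algorithm | Excess risk | Comments |
|---|---|---|
| Exponential mechanism [4] | $\tilde O\big(\sqrt{d/n}+d/(\epsilon n)\big)$ | Trusted curator |
| Randomized response [17] | $\tilde O\big(\epsilon^{-1}\sqrt{d/n}\big)$ | Binary labels |
| Peer-to-peer resampling [17] | $\tilde O\big(\sqrt{d/(\epsilon n)}+\phi\big)$ | Binary labels, large clusters of heterogeneity $\phi$ |
| **Our mechanism** | $\tilde O(\Phi)$ | Any number of labels, no cluster assumption, $3n/4$ colluders |
| **Our lower bound** | $\tilde\Omega(\Phi)$ | Halfspaces in $\mathbb R^d$, every robust protocol |

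*Table 1: Excess risk for $n$ examples and a class of dimension $d$.*

**Our contributions:**

- In Section 4 we give a peer-to-peer mechanism that releases soft labels on which empirical risk minimization has excess risk $\tilde O(\Phi)$. For fixed $d$ and $\epsilon$, and $\delta=1/\mathrm{poly}(n)$, the cost of privacy is $o(n^{-1/2})$ under every distribution.
- In Section 5 we prove the matching lower bound, our main result. It applies to improper learners and places no limit on communication or computation. It shows that in high dimension an assumption such as the cluster homogeneity of [17] is necessary to improve on randomized response.
- In Section 6 we characterize the optimal one-stage risk for any fixed class, features, and symmetric convex assumption on the label means, including bounded cluster heterogeneity. The characterization is tight up to a factor $O(\sqrt{\log|\mathcal H_x|\log(1/\delta)})$, where $\mathcal H_x$ is the set of induced labelings.

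## 2 Related work

The theory of label privacy has concentrated on the central and local models. Central bounds appear in [9, 4, 3], multi-stage randomized response in [18], and minimax rates for nonparametric and convex problems in [25, 11]. Adaptively chosen label aggregates are used in [20]. The closest work on the intermediate setting is [17]. We know of no earlier lower bound for it beyond those that hold against a trusted curator.

Robust shuffle privacy was formalized by Balcer, Cheu, Joseph and Mao [2]. Cheu and Ullman [10] proved the first learning lower bounds in that model, for private features. We borrow from these papers the idea of diluting a hard distribution with uninformative examples, and Section 5.1 explains why public features need a different argument. Our treatment of the score as a conditional expectation follows the proof of Stam's inequality [23]. Factorization norms were shown to characterize non-interactive local learning in [16, 15], and Section 6 is in that spirit.

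Our clusters come from work on discrepancy. Muthukrishnan and Nikolov [22] combined a chaining decomposition of Matoušek [21] with a recursion on overloaded points, and answered range queries centrally with error $\tilde O(n^{1/2-1/(2d)})$. Algorithm 1 is their construction, extended to many labels and to a truncated version for small $\epsilon$. Their lower bound concerns answering all queries. It cannot yield ours, because it holds against a curator, who can learn faster. Distributed noise and pairwise masks are standard [13, 8]; see [1, 24] for related uses of correlated noise.

## 3 Preliminaries

User $i\in[n]$, where $n\ge2$, holds an example $(x_i,y_i)$ with $y_i$ in a set of $K$ labels. The examples are drawn independently from a distribution $\mathcal P$. The features $x=(x_1,\dots,x_n)$ are public, and all algorithms may depend on them arbitrarily. The *risk* of a classifier is $R(h)=\Pr[h(X)\ne Y]$. Its *excess risk* with respect to a class $\mathcal H$ is $R(h)-\inf_{h'\in\mathcal H}R(h')$. We write $\mathcal H_x$ for the restriction of $\mathcal H$ to $x$, and we assume measurability throughout. The letters $c,c'$ denote positive universal constants.

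A mechanism $M$ is *$(\epsilon,\delta)$-label differentially private* if $\Pr[M(y)\in O]\le e^\epsilon\Pr[M(y')\in O]+\delta$ for all events $O$ and all $y,y'$ that differ in one label. We take $\epsilon,\delta\in(0,1)$.

**Definition 1 (Dimension).** A class has *dimension* $d\ge1$, with constant $A\ge1$, if the following holds for every sequence of at most $n$ points and every $\rho\in(0,1]$. Any set of hypotheses that pairwise disagree on more than a $\rho$ fraction of the points has size at most $(A/\rho)^d$.

Classes of VC dimension $d$ satisfy this with $A=30$, by Haussler's packing bound $e(d+1)(2e/\rho)^d$ [19]. Affine halfspaces in $\mathbb R^d$ satisfy it with $A=17\ln(2n)$ (Lemma 2). The notation $\tilde O,\tilde\Omega$ hides powers of $A$, $\log n$ and $\log(1/\delta)$.

Our lower bounds use only one property of a distributed mechanism. Fix $\gamma\in(0,1/2]$.

**Definition 2 (Robust mechanism).** A mechanism $M$ on the labels of a set of users is *$(\epsilon,\delta,\gamma)$-robust* if for every subset $C$ of these users there are randomized maps $V_C$ and $G_C$, with independent coins, such that:

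1. For every $y$, the output $M(y)$ has the same law as $G_C(V_C(y_{-C}),y_C)$.
2. If $C$ contains each user independently with probability $\gamma$, then with probability at least $1-\delta$ the map $V_C$ is $(\epsilon,\delta)$-label differentially private.

Think of $V_C$ as what the learner and the coalition $C$ jointly see of the other users. The first condition says that the coalition can complete the execution by itself. The following mechanisms are robust.

- Every locally private mechanism.
- Every shuffle or aggregation protocol, with any number of messages and shufflers, that stays private when a random $\gamma$ fraction of the users drop out. Here $V_C$ is the shuffled or aggregated output of the others.
- Every protocol in which users obtain label-independent correlated randomness and then send one message each, provided it is private against the learner together with a random coalition. Here $V_C$ consists of the other users' messages and the randomness of the coalition and the learner.
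- Every private release of $\sum_iF_i(y_i)$ plus independent noise, even by a trusted curator. Noisy label counts of arbitrary clusters are an example.

The resampling mechanism of [17] also has the form in condition 1, with $V_C$ the same resampling applied to the cluster members outside $C$.

**Definition 3 (Robust protocol).** An *$(\epsilon,\delta,\gamma)$-robust protocol* runs in stages. In each stage the learner uses the features and all earlier outputs to choose a nonempty batch of unused users and an $(\epsilon,\delta,\gamma)$-robust mechanism for their labels. The mechanism runs with fresh coins. At the end the learner outputs any classifier $\hat h$.

This includes multi-stage randomized response, and one pass of noisy gradient descent with secure aggregation over batches chosen by the learner.

## 4 Peer-to-peer mechanism

We form a cluster from the users on whom two similar hypotheses disagree. The labels in such a cluster need not resemble each other, because a single sum over the cluster gives the exact difference between the two empirical risks. Every hypothesis is reached through a short chain of these differences, up to a small remainder. The clusters overlap, so we limit the number that any user joins.

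> **Algorithm 1: Overlapping clusters**
>
> **Parameters:** depth $L\ge0$ and load $\Lambda=4LA^d2^{L(d-1)}$. **Input:** the features $x$.
>
> Let $W_1=[n]$. For $g=1,2,\dots$, while $W_g\neq\emptyset$:
>
> 1. Define the distance between two hypotheses as the fraction of $W_g$ on which they disagree.
> 2. For $j=0,\dots,L$, let $N_{g,j}\subseteq\mathcal H$ be a maximal set with pairwise distances greater than $2^{-j}$.
> 3. For $j\ge1$ and $f\in N_{g,j}$, choose a parent $f^-\in N_{g,j-1}$ within distance $2^{1-j}$. Cluster $(g,j,f)$ is $\{i\in W_g:f(x_i)\ne f^-(x_i)\}$.
> 4. Let $U_g$ be the users of $W_g$ who lie in at most $\Lambda$ of these clusters. Set $W_{g+1}=W_g\setminus U_g$.

A *soft labeling* $p=(p_1,\dots,p_n)$ gives each user a probability vector on the labels. We identify $y$ with its one-hot encoding. Let $S_h(p)=\sum_ip_i[h(x_i)]$, so that $S_h(y)$ counts the examples that $h$ classifies correctly.

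Let $F(p)$ be the vector that lists all entries $p_i[k]$ and, for every cluster $(g,j,f)$, the statistic

$$\Lambda^{-1/2}\sum_{i\in U_g}\big(p_i[f(x_i)]-p_i[f^-(x_i)]\big).$$

It has the form $F(p)=\sum_iF_i(p_i)$. When $L=0$ there are no clusters.

For $h\in\mathcal H_x$ and each $g$, choose $f_{g,L}\in N_{g,L}$ within distance $2^{-L}$ of $h$, and let $f_{g,j-1}$ be the parent of $f_{g,j}$. For a switch $\lambda\in\{0,1\}$, let $a_h$ be the coefficient vector that expresses the following combination of coordinates of $F$:

$$\langle a_h,F(p)\rangle=\sum_g\sum_{i\in U_g}\left[\sum_{j=1}^L\big(p_i[f_{g,j}(x_i)]-p_i[f_{g,j-1}(x_i)]\big)+\lambda\big(p_i[h(x_i)]-p_i[f_{g,L}(x_i)]\big)\right].\tag{1}$$

The chain terms use the cluster coordinates, and the remainder uses the individual entries.

> **Algorithm 2: Peer-to-peer mechanism**
>
> **Parameters:** depth $L$, switch $\lambda$, and $\sigma=3\sqrt{2\ln(1.25/\delta)}/\epsilon$.
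>
> 1. Each pair of users shares a uniformly random vector modulo a large number. One of them will add it and the other will subtract it.
> 2. User $i$ sends the learner $F_i(y_i)+\mathcal N(0,(4\sigma^2/n)I)$ plus her masks, reduced by that modulus.
> 3. The learner sums the messages and obtains $T=F(y)+\mathcal N(0,4\sigma^2I)$.
> 4. **Return** a soft labeling $\tilde p$ that minimizes $\max_{h\in\mathcal H_x}|\langle a_h,F(\tilde p)-T\rangle|$.

The modulus plays no role in privacy. It can be chosen to make wraparound as unlikely as desired, so we ignore that event in the utility analysis.

**Theorem 1 (Peer-to-peer privacy).** *For every set $C$ of at most $3n/4$ users, the joint view of $C$ and the learner in Algorithm 2 is $(\epsilon,\delta)$-differentially private in the labels outside $C$. If $n\ge8\ln(1/\delta)$, the mechanism is $(\epsilon,\delta,\gamma)$-robust for every $\gamma\le1/2$.*

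**Theorem 2 (Peer-to-peer utility).** *Let $\mathcal H$ have dimension $d$ with constant $A$, for any number of labels. There are $L$ and $\lambda$ such that for every $\mathcal P$, the hypothesis $\tilde h\in\arg\max_{h\in\mathcal H}S_h(\tilde p)$ satisfies*

$$\mathbb E[R(\tilde h)]-\inf_{h\in\mathcal H}R(h)=O\left(\sqrt{\frac{d\ln(eA)}{n}}+A\log^2(An)\sqrt{d\log(2/\delta)}\;\Delta\right).$$

### 4.1 Discussion

The two branches of $\Delta$ correspond to the two values of $\lambda$. For moderate $\epsilon$, the remainder in (1) is estimated from individually noised labels. For very small $\epsilon$, it is better to use coarser clusters and drop the remainder.

Since $\Delta\le n^{-1/2}$ whenever $\epsilon\ge n^{-1/(2d)}$, the mechanism attains the non-private rate in that range, up to logarithmic factors. Messages between peers are independent of the labels. The running time is polynomial in $n$, $K$ and $|\mathcal H_x|$, given a list of $\mathcal H_x$, and so it is polynomial for halfspaces of fixed dimension. Each message contains $\tilde O(Kn)$ numbers, far more than the single bit used in [17].

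## 5 Lower bound

The gain over randomized response in Theorem 2 disappears as $d$ approaches $\log n$. We now show that this is unavoidable. From here on the labels are $\pm1$. For a mechanism or protocol with fixed features, let $P_\theta$ be the law of its output when the labels are independent with means $\theta\in[-1,1]^n$. Let $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$, and recall that $\mathrm{TV}\le\sqrt{2H^2}$.

**Theorem 3 (Gaussian domination).** *Let $\delta\le\epsilon^2$. For every $(\epsilon,\delta,\gamma)$-robust mechanism there is a positive semidefinite matrix $J$ with $J_{ii}\le9\epsilon^2$ such that*

$$H^2(P_\theta,P_{\theta'})\le\tfrac18(\theta-\theta')^\top J(\theta-\theta')\qquad\text{for all }\theta,\theta'\in[-\gamma,\gamma]^n.$$

The right side is the usual bound for the Gaussian observation $J^{1/2}\theta+\mathcal N(0,I)$. The essential point is that $J$ does not depend on $\theta$. A curator's Fisher information also has a small diagonal, but it can concentrate on whichever hypotheses the data make competitive. A robust mechanism has to divide its information among all comparisons in advance, because a coalition can change its own labels to make any of them competitive.

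**Theorem 4 (Hardness of halfspaces).** *Let $\delta\le\epsilon^2$, and let $\mathcal H$ be the class of halfspaces in $\mathbb R^d$. For every $(\epsilon,\delta,\gamma)$-robust protocol there is a distribution $\mathcal P$ such that*

$$\mathbb E[R(\hat h)]-\inf_{h\in\mathcal H}R(h)\ge\frac{c\,\gamma\,\Phi}{\log^5n}.$$

*For each $n$, $d$ and $\epsilon$, the same bound holds for some class of VC dimension at most $d$.*

The proof hides a weak, oscillating label bias near a random hyperplane. A good halfspace must exploit the sign of this bias. A Fourier calculation shows that no matrix with a small diagonal is sensitive to more than a small fraction of these biases. Theorems 1, 2 and 4 combine as follows.

**Corollary 1 (Minimax rate).** *Fix $\gamma\in(0,1/2]$, and let $\delta\le\epsilon^2$ and $n\ge8\ln(1/\delta)$. The minimax excess risk of robust protocols is $\tilde\Theta(\Phi)$, both for halfspaces in $\mathbb R^d$ and for the worst class of VC dimension $d$. One stage suffices to attain it. Up to logarithmic factors:*

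1. *For $d\le n$, the non-private rate is attainable if and only if $\epsilon\ge n^{-1/(2d)}$, unless that rate is already trivial.*
2. *For $d\ge\log_2n$, the rate is $\min\{1,\epsilon^{-1}\sqrt{d/n}\}$, which is that of randomized response.*

For example, in the plane privacy is free down to $\epsilon\approx n^{-1/2}$ with a curator, and down to $\epsilon\approx n^{-1/4}$ without one.

### 5.1 Comparison to the shuffle model

The argument of Cheu and Ullman [10] replaces one user at a time. Its strength comes from the randomness of that user's private features. When the features are public, the mechanism can be tailored to them, and replacing users one at a time gives only $\mathrm{TV}(P_\theta,P_0)=O(\epsilon\|\theta\|_1)$. That bound also holds for a curator. Theorem 3 treats all users at once, which preserves the cancellation among their contributions.

Neither restriction in our model can simply be dropped. Without robustness, a single shuffle can securely compute any function [7]. If users may exchange label-dependent messages over many rounds, an honest majority can emulate a curator [6].

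## 6 Optimal mechanisms for a given instance

A particular dataset may be easier than the worst case, or its clusters may be known to be homogeneous. Theorem 3 covers these cases too.

Fix the features, and identify each hypothesis with the vector $h\in\{0,1\}^n$ that marks where it predicts $+1$. Suppose that the labels are independent with means $\theta\in\Theta$, where $\Theta\subseteq[-1,1]^n$ is compact, convex and symmetric about the origin. The excess risk of $\hat h\in\mathcal H_x$ on fresh labels at the same points is

$$\frac1n\Big(\max_{h\in\mathcal H_x}\langle h,\theta\rangle-\langle\hat h,\theta\rangle\Big).$$

The agnostic case is $\Theta=[-1,1]^n$. Cluster heterogeneity at most $\phi$, in the sense of [17], adds the constraint $\sum_i|\theta_i-\bar\theta_i|\le\phi n$, where $\bar\theta_i$ is the average of $\theta$ over the cluster of $i$.

Let $\|v\|_\Theta=\max_{\theta\in\Theta}\langle v,\theta\rangle$, and define

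$$\Gamma=\inf_B\ \max_{h,h'\in\mathcal H_x}\ \min_{a\in\mathbb R^n}\Big\{\|h-h'-B^\top a\|_\Theta+\|a\|_2+\|B^\top a\|_2\Big\},$$

where $B$ ranges over $n\times n$ matrices whose columns have Euclidean norm at most $\epsilon$. The three terms measure bias, privacy noise and sampling noise.

**Theorem 5 (Instance optimality).** *Let $\delta\le\epsilon^2$ and $n\ge8\ln(1/\delta)$. Let $R^*$ be the minimax expected excess risk over $\Theta$ among one-stage $(\epsilon,\delta,\gamma)$-robust protocols with output in $\mathcal H_x$. Then*

$$\frac{\gamma\,\Gamma}{20\,n}\ \le\ R^*\ \le\ O\left(\frac{\Gamma}{n}\sqrt{\log(2|\mathcal H_x|)\log(2/\delta)}\right).$$

*The upper bound is attained by releasing weighted sums of labels with Gaussian noise.*

## 7 Conclusion

Cooperation among users makes label privacy asymptotically free for every class of fixed dimension, whatever the labels look like. The gain is about $n^{1/(2d)}$, and no robust protocol does better. In high dimension, further progress has to come from assumptions on the labels, more trust, or repeated access to each label.

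Our bounds leave logarithmic factors open, and the gap in Theorem 5 can be as large as $\tilde O(\sqrt d)$. They also do not cover protocols that query each label in several adaptive rounds.

## Appendix A. Analysis of the peer-to-peer mechanism

### A.1 Proof of Theorem 1

**Lemma 1 (Noisy sums).** *Suppose that changing one label moves $\sum_iF_i(y_i)$ by at most $D$ in Euclidean norm. Then steps 1–3 of Algorithm 2, with $\sigma=D\sqrt{2\ln(1.25/\delta)}/\epsilon$, satisfy both conclusions of Theorem 1.*

*Proof.* Fix $C$ with $|C|\le3n/4$, and remove from the other users' messages the masks that $C$ knows. The masks shared among users outside $C$ make the resulting messages uniform subject to their sum. So the view of $C$ and the learner can be sampled from $y_C$ and

$$V_C=\sum_{i\notin C}F_i(y_i)+\mathcal N\Big(0,\tfrac{4(n-|C|)}{n}\sigma^2I\Big).$$

The noise variance is at least $\sigma^2$. Hence $V_C$ is $(\epsilon,\delta)$-private, by the guarantee of the Gaussian mechanism [14, Theorem A.1].

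For larger $C$, take $V_C=y_{-C}$. By Hoeffding's inequality, a random coalition with $\gamma\le1/2$ has more than $3n/4$ members with probability at most $e^{-n/8}\le\delta$. ∎

Each user belongs to exactly one $U_g$. Changing her label changes at most $\Lambda$ cluster coordinates, each by at most $2/\sqrt\Lambda$, and two individual entries, each by $1$. Thus $D=3\ge\sqrt6$ is valid, and Theorem 1 follows. ∎

### A.2 Proof of Theorem 2

If $\epsilon n<1$ then $\Delta\ge1$ and the claim is trivial, so assume $\epsilon n\ge1$.

*The recursion is short.* By maximality, every hypothesis is within $2^{-j}$ of $N_{g,j}$, so parents and chains exist. The set $N_{g,0}$ has one element. The clusters formed in iteration $g$ have total size at most

$$\sum_{j=1}^L(A2^j)^d\,2^{1-j}|W_g|\le\tfrac12\Lambda|W_g|.$$

Hence $|W_{g+1}|\le|W_g|/2$. There are $G\le1+\log_2n$ iterations, and $\sum_g|W_g|\le2n$.

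*Bias and variance.* Let $r=2^{-L}$. The chain terms in (1) telescope. The remainder is nonzero for at most $\sum_gr|W_g|\le2rn$ users. Put $S_0(p)=\sum_g\sum_{i\in U_g}p_i[f_{g,0}(x_i)]$, which does not depend on $h$. Then for every soft labeling $p$,

$$|S_h(p)-S_0(p)-\langle a_h,F(p)\rangle|\le2(1-\lambda)rn,\qquad\|a_h\|_2^2\le GL\Lambda+4\lambda rn.\tag{2}$$

Let $\eta=\max_h|\langle a_h,T-F(y)\rangle|$. Definition 1 with $\rho=1/(2n)$ gives $|\mathcal H_x|\le(2An)^d$, so

$$\mathbb E\,\eta=O\Big(\sigma\max_h\|a_h\|_2\sqrt{d\log(An)}\Big).$$

The true labeling is feasible in step 4. Therefore $|\langle a_h,F(\tilde p)-F(y)\rangle|\le2\eta$ for every $h$. Together with (2), this shows that each difference $S_h-S_{h'}$ changes by at most $4\eta+8(1-\lambda)rn$ when $y$ is replaced by $\tilde p$. Consequently

$$\max_hS_h(y)-S_{\tilde h}(y)\le4\eta+8(1-\lambda)rn.\tag{3}$$

*Choice of parameters.* Let $w=\max\{n^{-1/d},(\epsilon n)^{-2/(d+1)}\}\in[1/n,1]$, and note that $w^{(1-d)/2}/(\epsilon n)=\Delta$. Let $L$ be the largest nonnegative integer with $A2^L\le1/w$, or $0$ if there is none. Then

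$$L\le\log_2n,\qquad r\le2Aw,\qquad\Lambda\le4LAw^{1-d}.$$

- If $w=n^{-1/d}$, take $\lambda=1$. In this case $rn\le2Aw^{1-d}$.
- Otherwise take $\lambda=0$. In this case $w=\Delta$, so $r\le2A\Delta$.

In both cases $\|a_h\|_2^2=O(Aw^{1-d}\log^3n)$. The expectation of (3), divided by $n$, is therefore $O\big(A\log^2(An)\sqrt{d\log(2/\delta)}\,\Delta\big)$.

*Generalization.* By symmetrization and Dudley's entropy integral [5], the expected largest gap between empirical and true risk over $\mathcal H$ is

$$O\Big(n^{-1/2}\int_0^1\sqrt{d\ln(A/u^2)}\,du+n^{-1/2}\Big)=O\Big(\sqrt{d\ln(eA)/n}\Big).$$

Adding twice this gap to the empirical bound proves the theorem. ∎

### A.3 Dimension of halfspaces

**Lemma 2.** *Halfspaces in $\mathbb R^d$ have dimension $d$ with $A=17\ln(2n)$.*

*Proof.* Halfspaces label $s$ points in at most $2\sum_{j\le d}\binom{s-1}{j}$ ways [12]. This is at most $(2s)^d$, and it is at most $2(es/d)^d$ when $s\ge d$.

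Take $M$ halfspaces that pairwise disagree on more than a $\rho$ fraction of at most $n$ points. Then $M\le(2n)^d$. Sample $s=\lceil2d\ln(2n)/\rho\rceil\le3d\ln(2n)/\rho$ of the points independently. Some pair agrees on the whole sample with probability at most $M^2e^{-\rho s}/2<1$. Hence $M\le2(es/d)^d\le(17\ln(2n)/\rho)^d$. ∎

## Appendix B. Hardness results

### B.1 Proof of Theorem 3

Fix $\theta\in[-\gamma,\gamma]^n$ and run the following experiment.

1. Put each user in $C$ independently with probability $\gamma$.
2. Draw the labels independently, with mean $0$ outside $C$ and mean $\theta_i/\gamma$ inside $C$.
3. Let $V=V_C(y_{-C})$ and $T=G_C(V,y_C)$.

Marginally the labels are independent with means $\theta$. Given $(C,y)$, the output $T$ has the law of $M(y)$. So $T\sim P_\theta$. Define

$$g_i=\mathbf 1\{i\notin C\}\,\mathbb E[y_i\mid C,V],\qquad J=(1-\gamma)^{-2}\,\mathbb E[gg^\top].$$

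The law of $(C,y_{-C},V)$ does not involve $\theta$, and so neither does $J$.

*The diagonal of $J$.* Fix a set $C$ for which $V_C$ is private, and fix $i\notin C$. Let $q_\pm$ be the densities of $V$ given $y_i=\pm1$. Averaging the privacy inequality over the other labels gives $\int(q_\pm-e^\epsilon q_\mp)_+\le\delta$. Also $g_i=(q_+-q_-)/(q_++q_-)$.

Let $\tau=\tanh(\epsilon/2)$, so that $(1+\tau)/(1-\tau)=e^\epsilon$. Then

$$\mathbb E[(|g_i|-\tau)_+\mid C]=\frac{1-\tau}{2}\int\big[(q_+-e^\epsilon q_-)_++(q_--e^\epsilon q_+)_+\big]\le(1-\tau)\delta.$$

Since $|g_i|\le1$, we have $g_i^2\le\tau^2+(1+\tau)(|g_i|-\tau)_+$. Hence $\mathbb E[g_i^2\mid C]\le\epsilon^2/4+\delta$. The sets $C$ for which $V_C$ is not private have total probability at most $\delta$. Therefore

$$J_{ii}\le4(\epsilon^2/4+2\delta)\le9\epsilon^2.$$

*Derivatives.* Let $f$ be a bounded function of the output, and put $\bar f(y)=\mathbb Ef(M(y))$. Then

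$$\frac{\partial}{\partial\theta_i}\mathbb E_\theta f=\tfrac12\,\mathbb E\big[\bar f(y_{-i},+1)-\bar f(y_{-i},-1)\big]=\frac{\mathbb E[\mathbf 1\{i\notin C\}\,y_i\,f(T)]}{1-\gamma}=\frac{\mathbb E[g_i\,f(T)]}{1-\gamma}.$$

The second equality holds because $y_{-i}$ is independent of $(\mathbf 1\{i\notin C\},y_i)$, and $y_i$ is uniform when $i\notin C$. The third holds because $y_{-C}$ and $T$ are independent given $(C,V)$. By Cauchy–Schwarz, for every direction $u$,

$$|\langle u,\nabla_\theta\mathbb E_\theta f\rangle|\le\sqrt{u^\top Ju}\,\sqrt{\mathbb E_\theta f^2}.\tag{4}$$

*Integration.* Let $u=\theta'-\theta$. For $s\in[0,1]$, let $p_s$ be the density of $P_{\theta+su}$ with respect to $P_0$. It equals $\mathbb E_0[\prod_i(1+(\theta_i+su_i)y_i)\mid T]$. Thus it is a polynomial in $s$ with bounded coefficients, and it is at least $2^{-n}$.

Apply (4) at $\theta+su$ with $f=\dot p_s/p_s$. This gives $\int\dot p_s^2/p_s\,dP_0\le u^\top Ju$. Hence

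$$2H^2(P_\theta,P_{\theta'})=\int(\sqrt{p_1}-\sqrt{p_0})^2\,dP_0\le\int_0^1\!\!\int\frac{\dot p_s^2}{4p_s}\,dP_0\,ds\le\frac{u^\top Ju}{4}.\qquad∎$$

### B.2 Protocols with several stages

Apply Theorem 3 to each stage of a robust protocol, and pad the matrix $J^{(t)}$ of stage $t$ with zeros. This matrix is determined by the earlier outputs and the learner's coins, which we count as part of the transcript. The batches are disjoint, so $J=\sum_tJ^{(t)}$ is a random positive semidefinite matrix with diagonal at most $9\epsilon^2$.

**Lemma 3.** *If $\theta$ and $\theta+u$ lie in $[-\gamma,\gamma]^n$, then the laws of the transcript satisfy*

$$\mathrm{TV}(P_\theta,P_{\theta+u})\le2\big(\mathbb E_\theta[u^\top Ju]\big)^{1/3}.$$

*Proof.* Let $\mu=\mathbb E_\theta[u^\top Ju]$. We may assume $\mu\le1$. Fix $z\in(0,1]$, and call $u^\top J^{(t)}u$ the cost of stage $t$. Halt the protocol just before any stage that would raise the total cost above $z$. Under $P_\theta$ this happens with probability at most $\mu/z$.

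Given any history, the unused labels keep their original product law. We claim that from a history with remaining budget $z'$, the two continuations of the halted protocol have affinity $\int\sqrt{dP\,dQ}\ge1-z'/8$. This follows by backward induction over the at most $n$ stages. If the next stage costs $v\le z'$, then Theorem 3 and the induction hypothesis give affinity at least

$$(1-v/8)\big(1-(z'-v)/8\big)\ge1-z'/8.$$

So the halted transcripts are within total variation $\sqrt z/2$. For any event $E$,

$$P_\theta(E)\le P_\theta(E,\text{ no halt})+\mu/z\le P_{\theta+u}(E)+\sqrt z/2+\mu/z.$$

Take $z=\mu^{2/3}$, or let $z\to0$ if $\mu=0$. ∎

### B.3 A label bias hidden near a hyperplane

Let $k,q\ge1$ be integers and let $\Omega=\{0,\dots,q-1\}^k$. Let $\mathcal G$ be the set of indicator functions of halfspaces on $\Omega$. In this subsection and the next, inner products and norms of functions on $\Omega$ are taken with respect to the uniform probability measure. Put

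$$\operatorname{width}(\psi)=\max_{g,g'\in\mathcal G}\langle\psi,g-g'\rangle.$$

**Lemma 4.** *There is a random function $\psi:\Omega\to[-1,1]$ with these properties.*

1. $\mathbb E\operatorname{width}(\psi)\ge1/(16kq)$.
2. $\|\psi\|_1\le8k/q$ *always.*
3. $\mathbb E\big(\sum_{\omega}v_\omega\psi(\omega)\big)^2\le(16/q)\sum_\omega v_\omega^2$ *for every $v\in\mathbb R^\Omega$.*

*Proof.* Let $\alpha=1/(4k)$ and $\operatorname{sinc}(t)=\sin(\pi t)/(\pi t)$. Define

$$\chi(t)=\cos\big(2\pi(1-\alpha)t\big)\operatorname{sinc}^2(\alpha t).$$

The Fourier transform of $\operatorname{sinc}^2(\alpha t)$ is $\alpha^{-1}(1-|s|/\alpha)_+$. Hence $\hat\chi$ is supported on $1-\frac1{2k}\le|s|\le1$, and $\int\chi^2\le1/\alpha=4k$. Also $|\chi|\le1$ everywhere, and $\chi(t)\ge1/2$ for $|t|\le1/8$.

Draw $\xi$ uniformly from $[1/2,1]\times[0,1]^{k-1}$ and, independently, $b$ uniformly from $[-1,kq]$. Set $\psi(\omega)=\chi(\xi\cdot\omega-b)$.

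*Property 1.* The indicator of the slab $|\xi\cdot\omega-b|\le1/8$ is a difference of two members of $\mathcal G$, and $\psi\ge1/2$ on the slab. Each $\omega$ lies in the slab with probability $1/(4(kq+1))\ge1/(8kq)$.

*Property 2.* Since $\alpha\xi_1\le1$, Poisson summation gives

$$\sum_{j\in\mathbb Z}\operatorname{sinc}^2\big(\alpha(\xi_1j+t)\big)=\frac1{\alpha\xi_1}\le8k$$

for every $t$. Apply this on each line of $\Omega$ in the first coordinate direction.

*Property 3.* Let $\hat v(\zeta)=\sum_\omega v_\omega e^{2\pi i\zeta\cdot\omega}$. The density of $b$ is at most $1/(kq)$. Plancherel's theorem in the variable $b$ gives

$$\mathbb E\Big(\sum_\omega v_\omega\psi(\omega)\Big)^2\le\frac1{kq}\int|\hat\chi(s)|^2\,\mathbb E_\xi|\hat v(s\xi)|^2\,ds.$$

For $s$ in the support of $\hat\chi$ we have $|s|\le1$ and $|s|^{-k}\le2$. The density of $\xi$ is at most $2$, and $|\hat v|$ is even. A change of variables and Parseval's identity give

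$$\mathbb E_\xi|\hat v(s\xi)|^2\le2|s|^{-k}\int_{[0,1]^k}|\hat v|^2\le4\sum_\omega v_\omega^2.$$

Combining this with $\int|\hat\chi|^2\le4k$ finishes the proof. ∎

### B.4 Proof of Theorem 4

**Lemma 5.** *Let $m\ge1$ and $s=n/m$. Consider the class on $[m]\times\Omega$ that applies a separate member of $\mathcal G$ to each of the $m$ blocks. If $\delta\le\epsilon^2$, every $(\epsilon,\delta,\gamma)$-robust protocol has, under some distribution, expected excess risk at least*

$$\frac{c\gamma}{k^4}\min\left\{\frac1q,\ \frac1{\epsilon\sqrt{sq}},\ \frac{q^{(k-1)/2}}{\epsilon s}\right\}.$$

*Proof.* Draw independent copies $\psi_1,\dots,\psi_m$ of the function in Lemma 4, and independent uniform signs $\nu_1,\dots,\nu_m$. Let $X$ be uniform on $[m]\times\Omega$. For a number $\beta\le\gamma$ chosen below, let

$$\mathbb E[Y\mid X=(j,\omega)]=\beta\nu_j\psi_j(\omega).$$

Viewing a classifier as the indicator of predicting $+1$, we have $R(h)=\Pr[Y=1]-\mathbb E[Yh(X)]$. So the excess risk is the average over $j$ of

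$$e_j=\beta\Big(\max_{g\in\mathcal G}\nu_j\langle\psi_j,g\rangle-\nu_j\langle\psi_j,\hat h(j,\cdot)\rangle\Big).$$

Fix $j$. Condition on the features, on all the $\psi$'s, and on the signs other than $\nu_j$. Let $P_\pm$ be the laws of the transcript for $\nu_j=\pm1$. Whatever $\hat h$ is, $\langle\psi_j,\hat h(j,\cdot)\rangle$ lies in a fixed interval of length $\|\psi_j\|_1$. Averaging over $\nu_j$, the conditional expectation of $e_j$ is therefore at least

$$\frac\beta2\Big(\operatorname{width}(\psi_j)-\|\psi_j\|_1\,\mathrm{TV}(P_+,P_-)\Big).\tag{5}$$

Let $P_\circ$ be the law of the transcript when the label means in block $j$ are set to zero. Let $u_i=\beta\psi_j(\omega)$ if $x_i=(j,\omega)$, and let $u_i=0$ for users in other blocks. Two applications of Lemma 3 give

$$\mathrm{TV}(P_+,P_-)\le4\big(\mathbb E_\circ[u^\top Ju]\big)^{1/3}.$$

The law $P_\circ$ does not depend on $\psi_j$. We may therefore average over $\psi_j$ with $J$ held fixed. Write $J=\sum_lz_lz_l^\top$, and apply property 3 to each vector $v_\omega=\sum_{i:\,x_i=(j,\omega)}z_{l,i}$. This gives

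$$\mathbb E_{\psi_j}[u^\top Ju]\le\frac{16\beta^2}{q}\sum_{\substack{i,i'\text{ in block }j\\x_i=x_{i'}}}J_{ii'}.$$

Each entry of $J$ is at most $9\epsilon^2$. The expected number of ordered pairs in the sum, including those with $i=i'$, is at most $s+s^2/q^k$. By Jensen's inequality,

$$\mathbb E\,\mathrm{TV}(P_+,P_-)\le4\left(\frac{144\beta^2\epsilon^2(s+s^2/q^k)}{q}\right)^{1/3}.$$

For a small enough $c'$, the choice

$$\beta=\gamma\min\left\{1,\ \frac{c'}{k^3\epsilon}\sqrt{\frac{q}{s+s^2/q^k}}\right\}$$

makes this at most $1/(256k^2)$. Now (5) and properties 1 and 2 give

$$\mathbb E\,e_j\ge\frac\beta2\left(\frac1{16kq}-\frac1{32kq}\right)=\frac{\beta}{64kq}.$$

This is the stated bound on average over the random distribution, so it holds for some fixed distribution. ∎

We can now prove the theorem. The bound $c\min\{1,\sqrt{d/n}\}$ holds without privacy for every class of VC dimension at least $d$ [5]. It remains to obtain $\min\{1,\sqrt d\,\Delta\}$ up to a factor $c\gamma/\log^5n$. Let $\ell=\lceil\log_2n\rceil$.

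*Case 1: $d\le\ell$.* Use Lemma 5 with $m=1$ and $k=d$. If $\epsilon n<1$, then $q=2$ gives the bound $c\gamma/d^4$. Otherwise let

$$Q=\min\{(\epsilon n)^{2/(d+1)},\ n^{1/d}\}\ge1,$$

and take any integer $q\in[Q,2Q]$. Since $Q^{(d+1)/2}\le\epsilon n$ and $Q^d\le n$, each of the three terms in Lemma 5 is at least $Q^{(d-1)/2}/(2\epsilon n)=\Delta/2$. The excess risk is thus at least $c\gamma\min\{1,\Delta\}/d^4$, which suffices because $d\le\ell$.

*Case 2: $d>\ell$.* Take $k=\ell$, $q=2$ and $m=\lfloor d/(\ell+1)\rfloor$. Embed $(j,\omega)$ in $\mathbb R^d$ by writing $(\omega,1)$ in the $j$th group of $\ell+1$ coordinates and zeros elsewhere. Halfspaces through the origin then realize the class of Lemma 5, and enlarging the class can only increase the excess risk. Since $q^k\ge s$, the lemma gives the bound

$$\frac{c\gamma}{\ell^4}\min\Big\{1,\frac1\epsilon\sqrt{\frac mn}\Big\}\ge\frac{c'\gamma}{\ell^5}\min\Big\{1,\frac1\epsilon\sqrt{\frac dn}\Big\}\ge\frac{c'\gamma}{\ell^5}\min\{1,\sqrt d\,\Delta\}.$$

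*VC dimension at most $d$.* If $\sqrt{d/n}$ is the larger term of $\Phi$, any class of VC dimension $d$ will do. In Case 2, halfspaces through the origin have VC dimension $d$.

In Case 1, choose $q$ prime, using Bertrand's postulate. Let $\Omega=\mathbb F_q^{d-1}\times\mathbb F_q$, and let $\mathcal G$ consist of the graphs of affine maps $\mathbb F_q^{d-1}\to\mathbb F_q$. Among any $d+1$ points of one graph, some point is an affine combination of the others. So no $d+1$ points are shattered.

Let $\psi=g-1/q$ for a uniformly random $g\in\mathcal G$. Comparing $g$ with a parallel graph gives $\operatorname{width}(\psi)\ge1/q$, and clearly $\|\psi\|_1\le2/q$. The values of a random affine map are pairwise independent, so

$$\mathbb E[\psi(a,b)\,\psi(a',b')]=q^{-1}\mathbf 1\{(a,b)=(a',b')\}-q^{-2}\mathbf 1\{a=a'\}.$$

This matrix is at most $I/q$ in the semidefinite order. Thus all three properties of Lemma 4 hold, and Lemma 5 and Case 1 apply unchanged. ∎

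## Appendix C. Proof of Theorem 5

If $\Gamma=0$, all hypotheses have the same risk throughout $\Theta$ and the claim is trivial. Assume $\Gamma>0$.

*Upper bound.* Choose a matrix $B$ whose value in the definition of $\Gamma$ is at most $2\Gamma$. Fix $h_0\in\mathcal H_x$, and let $a_h$ be the minimizer for the pair $(h,h_0)$. Changing one label moves $By$ by at most $2\epsilon$. By Lemma 1, the users can robustly release

$$T=By+Z,\qquad Z\sim\mathcal N\big(0,32\ln(1.25/\delta)\,I\big).$$

The learner outputs a maximizer of $\langle a_h,T\rangle$. We have

$$\langle a_h,T\rangle-\langle h-h_0,\theta\rangle=-\langle h-h_0-B^\top a_h,\theta\rangle+\langle B^\top a_h,y-\theta\rangle+\langle a_h,Z\rangle.$$

The first term is at most $2\Gamma$ in absolute value. The other two are centered and sub-Gaussian with scale $O(\Gamma\sqrt{\log(2/\delta)})$. The excess risk is at most $2/n$ times the largest absolute error over $\mathcal H_x$. The maximal inequality for sub-Gaussian variables gives the claim.

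*Lower bound.* Given a one-stage protocol, take $J$ from Theorem 3, padded with zeros for unused users. The columns of $B=J^{1/2}/3$ have norm at most $\epsilon$. Consider the closed convex set

$$\mathcal E=\{\theta_1+\theta_2:\ \|B\theta_1\|_2\le1,\ \|\theta_2\|_2\le1\}.$$

Its support function at $v$ is $\|v\|_2+\min\{\|a\|_2:B^\top a=v\}$, where an empty minimum is $+\infty$.

The origin lies in the relative interiors of both $\Theta$ and $\mathcal E$. So the support function of $\Theta\cap\mathcal E$ is the infimal convolution of their support functions. At $h-h'$, this is the inner minimum in the definition of $\Gamma$. Hence there are $h,h'\in\mathcal H_x$ and $\theta=\theta_1+\theta_2\in\Theta\cap\mathcal E$ with $\langle h-h',\theta\rangle\ge\Gamma$.

Let $s=\gamma/5$. Since $\|\theta_1\|_\infty\le2$, the points $\pm s\theta_1$ lie in $[-\gamma,\gamma]^n$. Theorem 3 gives

$$\mathrm{TV}(P_{s\theta_1},P_{-s\theta_1})\le3s.$$

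For $\pm1$ variables with means $\mu$ and $\mu'$, the Kullback–Leibler divergence is at most $(\mu-\mu')^2/(1-\mu'^2)$. By Pinsker's inequality, the label laws with means $s\theta$ and $s\theta_1$ are within total variation $s$. The same holds for their negatives. Thus

$$\mathrm{TV}(P_{s\theta},P_{-s\theta})\le5s\le\tfrac12.$$

Both $s\theta$ and $-s\theta$ belong to $\Theta$. For any output in $\mathcal H_x$, the two excess risks are nonnegative and sum to at least $s\Gamma/n$. Their expectations therefore sum to at least $s\Gamma/(2n)$, and one of them is at least $\gamma\Gamma/(20n)$. ∎
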